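# The worst-case error of the incomplete beta function law for parallel tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical incomplete beta function law predicts the acceptance probability of parallel tempering swaps from the heat capacity. We find its worst-case error, with the sharp leading constant as $\varepsilon\to0$, over all systems whose configurational heat capacity stays within a fraction $\varepsilon$ of a constant $c\ge1$ on an explicit temperature window. The result is uniform in $c$ for temperature ratios $R$ with $\sqrt c\ln R$ bounded. At a fixed predicted acceptance, the error has order $1/\ln(1/\varepsilon)$ if $c\gg\ln(1/\varepsilon)$, and order $1/\ln^2(1/\varepsilon)$ if $c$ is fixed. Errors this large are always underestimates. For $c=d/2$, they are attained by a $d$-dimensional harmonic oscillator whose energy is rounded to a geometric progression. It follows that no formula using a flat heat capacity curve of precision $\varepsilon$ can improve the worst-case error by a factor asymptotically larger than two. We also construct systems whose heat capacity exceeds the harmonic value at every temperature, but which need a fixed fraction fewer replicas than the oscillator.

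## I. Introduction

Parallel tempering [1] simulates a system at several temperatures and exchanges configurations between neighboring ones. To choose the temperatures, one needs to predict the equilibrium probability $Ac(\beta,\beta')$ that an exchange between inverse temperatures $\beta<\beta'$ is accepted. Write $R=\beta'/\beta$ and $\bar\beta=(\beta+\beta')/2$. If the configurational heat capacity $C_V$, in units of $k_B$, equals a constant $c$, then $Ac$ equals [2,3]

$$A(c,R)=\frac{2}{B(c,c)}\int_0^{1/(1+R)}\theta^{c-1}(1-\theta)^{c-1}\,d\theta. \tag{1}$$

The $d$-dimensional harmonic oscillator is the case $c=d/2$.

Predescu, Predescu, and Ciobanu [3] proved that Eq. (1) holds for a general system, up to $O(|R-1|^3)$, if $c$ is fitted to the mean energy fluctuation $M=\bar\beta\langle|U-U'|\rangle_{\bar\beta}$. Their *empirical* law uses $c=C_V(\bar\beta)$ instead. They recommended building schedules from a rough estimate of the heat capacity. They also argued that a heat capacity above the harmonic value calls for at least the harmonic number of replicas.

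Later work examined large-dimensional forms of the law [4,5], the low-temperature limit for analytic potentials [6], and products of many identical factors [7,8]. For general systems, Ref. 3 gives $M^2\le2C_V$, and Ref. 9 relates the communication barrier of parallel tempering to the corresponding variance-based quantity. Rudzis [10] bounds the spectral gap in terms of the partition function. We know of no earlier determination of the worst-case error of the empirical law.

An exact heat capacity curve determines the density of states up to a shift and a factor, and hence determines $Ac$. The question is therefore one of precision: how well is $Ac$ determined when $C_V$ is known to within a fraction $\varepsilon$?

In Section II, we answer this question for flat curves. Put $L=\ln(1/\varepsilon)$, define $\tau>0$ by $|\Gamma(c+i\tau)|=\varepsilon\,\Gamma(c)$, and set

$$\Delta=\frac{2\pi^2c}{3\tau^2}\,\frac{(R-1)R^c}{(R+1)^{2c+1}B(c,c)}. \tag{2}$$

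Consider all systems for which

$$|C_V(b)-c|\le\varepsilon c\qquad\text{whenever}\qquad|\ln(b/\bar\beta)|\le5L^2/\sqrt c. \tag{3}$$

For $c\ge1$ and bounded $\sqrt c\ln R$, we prove that the supremum of $|Ac-A(c,R)|$ is asymptotic to $\Delta$ as $\varepsilon\to0$. Section III treats smoothly varying heat capacities, alternative prediction formulas, and the number of replicas. Section IV gives a numerical example.

Several ingredients are classical. Logarithmic losses in the inversion of real Laplace transforms, and oscillating examples that exhibit them, belong to the Tauberian remainder theory of Freud, Korevaar, and Ganelius [11]; see also Ref. 12. Band-limited extremal functions give sharp Tauberian constants in Refs. 13 and 14. We use the known extremal minorant of $|x|$ [15,16], in the manner of Hörmander's one-sided Bohr inequality [17]. Geometric spectra are known to produce log-periodic thermodynamics [18,19]. Our contribution is the asymptotic solution of the extremal problem for the acceptance probability, which is quadratic in the density of states, with estimates uniform in the dimension.

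## II. The sharp error bound

A system is described by its density of states $\Omega(du)$, a nonzero positive measure with $Q(b)=\int e^{-bu}\Omega(du)<\infty$ for $b>0$. Then $C_V(b)=b^2(\ln Q)''(b)$ and

$$Ac=\frac{1}{Q(\beta)Q(\beta')}\iint\min\{e^{-\beta u-\beta'u'},e^{-\beta u'-\beta'u}\}\,\Omega(du)\Omega(du').$$

Neither quantity changes if $\Omega$ is shifted or multiplied by a constant. Put

$$\rho=\frac{R-1}{R+1},\qquad \eta=\sqrt c\,\ln R.$$

We fix $\eta_0$, assume $c\ge1$ and $0<\eta\le\eta_0$, and take $\varepsilon$ sufficiently small in terms of $\eta_0$. Constants in $O$, $\lesssim$, and $\asymp$ depend only on $\eta_0$ unless stated otherwise. To allow a small adjustment of $c$ later, the preliminary estimates are given for $c\ge1/2$ and $\eta\le2\eta_0$.

### A. The rejection probability as a quadratic form

The substitution $x=\ln[\theta/(1-\theta)]$ in Eq. (1) gives

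$$1-A(c,R)=\int_{-\ln R}^{\ln R}w_c(x)\,dx,\qquad w_c(x)=\frac{\Gamma(c+\frac12)}{2\sqrt\pi\,\Gamma(c)}\cosh^{-2c}(x/2). \tag{4}$$

On this interval $w_c\asymp\sqrt c$. With $t_0=\tau/\sqrt c$, it follows that

$$1-A\asymp\eta,\qquad \Delta=\frac{2\pi^2}{3t_0^2}\,\rho\,w_c(\ln R)\asymp\frac{\eta}{t_0^2}. \tag{5}$$

Choose units in which $\bar\beta=1$. Parametrize inverse temperatures by $b=e^{\sigma/\sqrt c}$ and positive energies by $u=ce^{y/\sqrt c}$. Define

$$H(\sigma)=b^cQ(b),\qquad g(y)=\frac{u^ce^{-u}}{\sqrt c\,\Gamma(c)},\qquad m(dy)=\sqrt c\,\Gamma(c)\,u^{-c}\,\Omega(du).$$

Positive energies contribute $\int g(y+\sigma)\,m(dy)$ to $H(\sigma)$. The reference system $\Omega_H(du)=u^{c-1}du/\Gamma(c)$ has $m=dy$, $H=1$, and $Ac=A$.

Let $\phi(t)=\int g(y)e^{ity}dy$ and $D(t)=-\ln|\phi(t)|$. Appendix A shows that $g\asymp1$ on $[-1,1]$ and that

$$g(y)\le g(0)e^{-|y|/4}\quad(|y|\ge1),\qquad |g^{(j)}(y)|\lesssim e^{-|y|/5}\quad(0\le j\le3). \tag{6}$$

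It also shows that $D$ is even and convex, with

$$D(0)=0,\qquad D(t_0)=L,\qquad \sqrt{2L/3}\le t_0\le4L. \tag{7}$$

Let $\sigma_1,\sigma_2$ correspond to $\beta=1-\rho$ and $\beta'=1+\rho$. The identity $\min\{a,a'\}=(a+a'-|a-a'|)/2$ yields

$$(1-Ac)H(\sigma_1)H(\sigma_2)=(1-\rho^2)^c\iint e^{-u-u'}|\sinh\rho(u-u')|\,\Omega(du)\Omega(du'). \tag{8}$$

Put $g_i(y)=g(y+\sigma_i)$ and

$$X(y,y')=g_1(y)g_2(y')-g_1(y')g_2(y),\qquad k=\tfrac12\operatorname{sgn}(y-y')X.$$

Since $g_1/g_2$ increases, $k\ge0$. Positive energies contribute

$$\mathcal E(m)=\iint k(y,y')\,m(dy)\,m(dy')$$

to the right side of Eq. (8). Because $\sigma_2-\sigma_1=\eta$, Eq. (6) implies that $X$ and its derivatives of order at most two in each variable are

$$O\big(\eta\,e^{-(|y|+|y'|)/5}\big). \tag{9}$$

For a signed perturbation $n$ of the reference measure,

$$\mathcal E(dy+n)=1-A+2\int\lambda\,dn+\mathcal E(n),\qquad\lambda(y)=\int k(y,y')\,dy'. \tag{10}$$

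We also need the Wronskian $\kappa=g_1'g_2-g_1g_2'\ge0$. With hats denoting Fourier transforms, Appendix A gives

$$|\hat\lambda(t)|\lesssim\eta\,(1+|t|)^{1/2}e^{-D(t)/2},\qquad\int\kappa\,dy=2\rho\,w_c(\ln R). \tag{11}$$

In particular,

$$\Delta=\frac1{12}\Big(\frac{2\pi}{t_0}\Big)^2\int\kappa\,dy. \tag{12}$$

The next proposition evaluates the last term of Eq. (10) for rapidly oscillating perturbations.

**Proposition 1.** *Let $0<h\le1$, and let $n$ be a signed measure with uniformly bounded variation on unit intervals. Suppose that $n=G''+r$ as distributions, where $|G|+|r|\lesssim h^2$ and $|G'|\lesssim h$. Then, for absolutely continuous $f$,*

$$\Big|\int f\,dn\Big|\lesssim h\,(\|f\|_1+\|f'\|_1), \tag{13}$$

*and*

$$\mathcal E(n)=\int\kappa G\,dn+O(\eta h^3). \tag{14}$$

*Proof.* Equation (13) follows from $\int f\,dn=\int(fr-f'G')\,dy$.

Since $X$ vanishes on the diagonal,

$$\partial_{y'}^2k=\kappa(y)\,\delta(y-y')+\tfrac12\operatorname{sgn}(y-y')\,\partial_{y'}^2X.$$

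Thus $\int k(y,y')\,n(dy')=\kappa(y)G(y)+\Phi(y)$, where

$$\Phi(y)=\tfrac12\int\operatorname{sgn}(y-y')\big[G(y')\,\partial_{y'}^2X+r(y')X\big]dy'.$$

By Eq. (9), both $\Phi$ and $\Phi'$ are $O(\eta h^2e^{-|y|/5})$. Applying Eq. (13) to $\Phi$ proves Eq. (14). ∎

### B. The information contained in the heat capacity

Condition (3) forces the perturbation to be small at frequencies below $t_0$.

**Proposition 2.** *Assume Eq. (3). After replacing $c$ by a suitable $c'\in[(1-\varepsilon)c,(1+\varepsilon)c]$, there is a finite signed measure $n\ge-dy$ such that*

$$1-Ac=\mathcal E(dy+n)+O(\eta\varepsilon L^4),\qquad\int g_1\,dn=O(\varepsilon L^4), \tag{15}$$

$$|\hat n(t)|\lesssim L^6\min\{1,\varepsilon e^{D(t)}\}\qquad(t\in\mathbb R). \tag{16}$$

*The replacement changes $1-A$ and $\Delta$ by factors $1+O(\varepsilon)$.*

*Proof. Step 1: normalization.* Put $s=\ln b$, $s_*=5L^2/\sqrt c$, and $v(s)=b\langle U\rangle_b$. Shift the energies so that $v(s_*)=c$, and normalize so that $Q(1)=1$. Since $v'=v-C_V$,

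$$v(s)-c=\int_s^{s_*}e^{s-s'}\big[C_V(e^{s'})-c\big]ds'.$$

Hence $|v-c|\le\varepsilon c$ and $|v'|\le2\varepsilon c$ on $[-s_*,s_*]$.

Take $c'=v(0)$. The function $c's+\ln Q(e^s)$ and its derivative vanish at zero, and its second derivative is $-v'$. Using $c'$ in all definitions from now on, we obtain

$$H(\sigma)=1+O(\varepsilon L^4)\qquad(|\sigma|\le4L^2). \tag{17}$$

The product formula (A1) shows that $\tau$ changes by a factor in $[1-\varepsilon,1+\varepsilon]$. Also, with $\psi=\Gamma'/\Gamma$,

$$c\,\partial_c\ln w_c(x)=c\,[\psi(c+\tfrac12)-\psi(c)]-2c\ln\cosh(x/2)=O(1)$$

for $|x|\le\ln R$. Equations (4) and (5) now give the last assertion of the proposition.

*Step 2: removal of distant energies.* Call an energy distant if it is nonpositive or has $|y|>4L^2$. Write $W_\sigma(u)=b^ce^{-bu}$ and let $|\sigma|\le3L^2$.

The ratio $W_\sigma/W_{-4L^2}$ decreases with $u$. At $y=4L^2$ it equals $g(\sigma+4L^2)/g(0)\le e^{-L^2/4}$. Likewise, $W_\sigma/W_{4L^2}$ increases with $u$ and is at most $e^{-L^2/4}$ at $y=-4L^2$. By Eq. (17), distant energies contribute $O(e^{-L^2/4})=O(\varepsilon)$ to $H(\sigma)$.

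The full integrand in Eq. (8) is $\frac12|W_{\sigma_1}(u)W_{\sigma_2}(u')-W_{\sigma_1}(u')W_{\sigma_2}(u)|$. Pairs containing a distant energy therefore contribute $O(\varepsilon)$ at the value $\rho_0$ corresponding to $\eta=2\eta_0$. For $\rho\le\rho_0$ they contribute $O(\eta\varepsilon)$, because

$$|\sinh\rho x|\le(\rho/\rho_0)|\sinh\rho_0x|,\qquad\rho/\rho_0\lesssim\eta,\qquad(1-\rho_0^2)^c\gtrsim1.$$

The same estimates hold for $\Omega_H$.

Let $n_0$ be the restriction of $m-dy$ to $|y|\le4L^2$. Its variation on unit intervals is $O(1)$, by Eq. (17) and the lower bound for $g$ on $[-1,1]$. In particular, $\mathcal E(dy+n_0)=O(\eta)$. We conclude that Eq. (15) holds for $n_0$, and that

$$F(\sigma):=\int g(y+\sigma)\,n_0(dy)=\begin{cases}O(\varepsilon L^4),&|\sigma|\le3L^2,\\ O(1),&\text{otherwise.}\end{cases} \tag{18}$$

*Step 3: deconvolution.* Let $N_L$ be the centered normal density of standard deviation $L$, and put

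$$\chi(y)=\int_{-L^2}^{L^2}N_L(y-z)\,dz,\qquad n=\chi n_0.$$

Then $0\le\chi\le1$, so $n\ge-dy$. Moreover, $1-\chi\le2e^{-L^2/8}$ on $|y|\le L^2/2$. By Eqs. (6) and (9), Eq. (15) remains true for $n$. The total variation of $n$ is $O(L^2)$, which proves Eq. (16) for $|t|\ge t_0$.

For $|t|\le t_0$ and $|z|\le L^2$, define

$$P(\sigma)=\frac{e^{it\sigma}}{2\pi}\int\frac{e^{-L^2\xi^2/2+i\xi(\sigma+z)}}{\phi(t+\xi)}\,d\xi.$$

Equation (A2) gives $|1/\phi(t+\zeta)|\le\exp[D(t)+O(L|\zeta|)+5|\zeta|^2]$ for $|\operatorname{Im}\zeta|\le1/4$. Moving the contour to $\operatorname{Im}\xi=\pm1/L$, according to the sign of $\sigma+z$, yields

$$|P(\sigma)|\lesssim L^{-1}e^{D(t)}e^{-|\sigma+z|/L}.$$

By Fubini's theorem, $\int g(y+\sigma)P(\sigma)\,d\sigma=e^{-ity}N_L(y-z)$. Hence Eq. (18) implies

$$\Big|\int e^{-ity}N_L(y-z)\,n_0(dy)\Big|=\Big|\int PF\,d\sigma\Big|\lesssim e^{D(t)}\big(\varepsilon L^4+e^{-2L}\big).$$

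Integration over $|z|\le L^2$ proves Eq. (16). ∎

### C. Bounds for an arbitrary system

Assume Eq. (3), and take $n$ from Proposition 2. For $t\ge t_0$, convexity and Eq. (7) give $D(t)\ge L+(t-t_0)/4$. Fourier inversion and Eqs. (11) and (16) then show that

$$\Big|\int\lambda\,dn\Big|\lesssim\eta L^6\int(1+|t|)^{1/2}e^{-D(t)/2}\min\{1,\varepsilon e^{D(t)}\}\,dt\lesssim\eta L^8\sqrt\varepsilon.$$

By Eqs. (10) and (15),

$$Ac-A=-\mathcal E(n)+O(\eta L^8\sqrt\varepsilon). \tag{19}$$

*The lower bound.* We can write

$$k(y,y')=\tfrac12\big[g_1(y)g_2(y')+g_1(y')g_2(y)\big]-\sqrt{(g_1g_2)(y)\,(g_1g_2)(y')}\;e^{-\rho|u-u'|}.$$

The kernel $e^{-\rho|u-u'|}$ is positive definite. Thus $\mathcal E\le0$ on signed measures that annihilate $g_1$. With $\alpha=\int g_1\,dn$, it follows that

$$\mathcal E(n)=\mathcal E(n-\alpha\,dy)+2\alpha\int\lambda\,dn-\alpha^2(1-A)\le2\alpha\int\lambda\,dn.$$

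Therefore

$$Ac-A\ge-O(\eta L^8\sqrt\varepsilon). \tag{20}$$

*The upper bound.* Appendix B provides an even function $K\ge0$ such that

$$\int K=\frac1{12},\qquad K(x)+|K'(x)|\lesssim\frac1{1+x^2},\qquad K''=\delta-J, \tag{21}$$

where $J$ is integrable and $\hat J$ vanishes outside $[-2\pi,2\pi]$. Set

$$t_1=(1-L^{-1/2})t_0,\qquad h=2\pi/t_1,\qquad K_h(y)=hK(y/h),\qquad J_h(y)=h^{-1}J(y/h).$$

Then $L^{-1}\lesssim h\lesssim L^{-1/2}$, and convexity gives $D(t_1)\le L-\sqrt L$. If $\|f\|_1\lesssim1$ and $\hat f$ is supported in $[-t_1,t_1]$, Eq. (16) implies

$$\|f*n\|_\infty\lesssim L^7e^{-\sqrt L}\lesssim h^2. \tag{22}$$

Apply this to the Fejér kernel $f(y)=h\sin^2(\pi y/h)/(\pi y)^2$. It has integral one and is at least $4/(\pi^2h)$ on $|y|\le h/2$. Hence the positive measure $dy+n$ gives mass $O(h)$ to every interval of length $h$.

Now put $G=K_h*n$ and $r=J_h*n$, so that $n=G''+r$. The mass bound and Eq. (21) give $|G|\lesssim h^2$ and $|G'|\lesssim h$. Equation (22) gives $|r|\lesssim h^2$. Thus Proposition 1 applies.

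The sharp constant comes from the inequalities $K_h\ge0$ and $n\ge-dy$, which imply

$$G\ge-h^2/12.$$

Using this and Eq. (13), we find

$$\int\kappa G\,(dy+dn)\ge-\frac{h^2}{12}\int\kappa\,(dy+dn)=-\frac{h^2}{12}\int\kappa\,dy+O(\eta h^3).$$

Equation (13) also gives $\int\kappa G\,dy=\int(K_h*\kappa)\,dn=O(\eta h^3)$. Subtracting, and using Eqs. (12), (14), and (19), we obtain

$$Ac-A\le\frac{h^2}{12}\int\kappa\,dy+O(\eta h^3)=\big[1+O(L^{-1/2})\big]\Delta. \tag{23}$$

By the last assertion of Proposition 2, Eqs. (20) and (23) also hold with the original value of $c$.

### D. The rounded oscillator

For $q>1$, round the potential $|\mathbf x|^{d/c}$ on $\mathbb R^d$ upward to a power of $q$:

$$V_q(\mathbf x)=q^j\qquad\text{if}\qquad q^{j-1}<|\mathbf x|^{d/c}\le q^j,\quad j\in\mathbb Z. \tag{24}$$

When $c=d/2$, the unrounded potential is harmonic. Choose $q$ by

$$t_2=(1+L^{-1/2})t_0,\qquad h=\sqrt c\,\ln q=2\pi/t_2.$$

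The volume of level $j$ is proportional to $q^{cj}$. After normalization, therefore, $m=h\sum_j\delta_{y_0+jh}$, where the offset $y_0$ depends on the unit of energy.

Poisson summation gives

$$H(\sigma)=\sum_{j\in\mathbb Z}\phi(jt_2)e^{-ijt_2(\sigma+y_0)}.$$

By convexity, $D(jt_2)\ge|j|(L+\sqrt L)$. For each fixed $l\ge0$, it follows that

$$(\ln H)^{(l)}=O_l\big(L^l\varepsilon e^{-\sqrt L}\big) \tag{25}$$

uniformly in $\sigma$. Since

$$C_V/c-1=(\ln H)''-c^{-1/2}(\ln H)', \tag{26}$$

we have $|C_V-c|\le\varepsilon c$ at every temperature.

The measure $n=m-dy$ equals $G''$, where

$$G(y)=-\frac{h^2}2\Big(x^2-x+\frac16\Big)$$

and $x$ is the fractional part of $(y-y_0)/h$. This function equals $-h^2/12$ at every atom of $m$. It has a primitive of size $O(h^3)$, so $\int\kappa G\,dy=O(\eta h^3)$. Proposition 1 gives

$$\mathcal E(n)=-\frac{h^2}{12}\int\kappa\,dy+O(\eta h^3).$$

A second Poisson summation and Eq. (11) give $\int\lambda\,dn=O(\eta L\sqrt\varepsilon)$. By Eqs. (8), (10), and (12), we conclude that $Ac-A=[1+O(L^{-1/2})]\Delta$, uniformly in $y_0$. We have proved the following result.

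**Theorem 1 (Sharp error of the empirical law).** *For every $\eta_0>0$ there is an $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $c\ge1$, and $0<\eta=\sqrt c\ln R\le\eta_0$.*

*(a) Every system satisfying Eq. (3) obeys*

$$-O(\eta L^8\sqrt\varepsilon)\le Ac(\beta,\beta')-A(c,R)\le\big[1+O(L^{-1/2})\big]\Delta.$$

*(b) The potential (24), with $\ln q=2\pi/[(1+L^{-1/2})\tau]$, satisfies $|C_V-c|\le\varepsilon c$ at all temperatures. For every pair of temperatures with ratio $R$,*

$$Ac(\beta,\beta')-A(c,R)=\big[1+O(L^{-1/2})\big]\Delta.$$

*The implied constants depend only on $\eta_0$.*

## III. Consequences of the error bound

### A. The accuracy of the law in large dimensions

Fix $p\in(0,1)$, put $x_p=\operatorname{erf}^{-1}(1-p)$, and choose $R$ so that $A(c,R)=p$. As $c\to\infty$, Eq. (4) gives

$$\eta\to2x_p,\qquad\rho\,w_c(\ln R)\to\frac{x_pe^{-x_p^2}}{2\sqrt\pi}.$$

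If $L=o(c)$, Eq. (A1) gives $t_0^2\sim2L$. Hence

$$\Delta\sim\frac{\pi^{3/2}x_pe^{-x_p^2}}{6\ln(1/\varepsilon)}. \tag{27}$$

For fixed $c$, Stirling's formula instead gives $\tau\sim2L/\pi$, so $\Delta$ has order $L^{-2}$.

The window in Eq. (3) is short when $c$ is large. Theorem 1 therefore also covers heat capacities that vary with temperature.

**Corollary 1.** *Fix $p\in(0,1)$ and $\Lambda>0$, and let $A(c,R)=p$. Among all systems with $C_V(\bar\beta)=c$ and $|d\ln C_V/d\ln b|\le\Lambda$ on $[\bar\beta/2,2\bar\beta]$,*

$$\sup|Ac(\beta,\beta')-p|\sim\frac{\pi^{3/2}x_pe^{-x_p^2}}{3\ln c}\qquad(c\to\infty).$$

*Proof.* For large $c$, every such system satisfies Eq. (3) with $\varepsilon=c^{-1/2}\ln^3c$. Here $L\sim\frac12\ln c$, so Theorem 1(a) and Eq. (27) give the upper bound.

For the lower bound, use Theorem 1(b) with $\varepsilon=c^{-1/2}$. Equations (25) and (26) give $|d\ln C_V/d\ln b|\lesssim L^3e^{-\sqrt L}\to0$. They also show that $C_V-c$ is the derivative of a periodic function, so it vanishes somewhere. Rescale the potential to place that zero at $\bar\beta$. ∎

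Further smoothness of the heat capacity does not restore a power rate. Take $c=d/2$ and $L=\ln^2d$ in Theorem 1(b). Then $C_V-d/2$ and each of its derivatives in $\ln b$ vanish faster than every power of $d$, while the error has order $1/\ln^2d$.

Theorem 1 also tests the assumption behind the empirical law, namely that $M$ is close to its harmonic value $M_H=4w_c(0)$. Equation (8) gives $1-Ac=\rho M+o(\rho)$. Dividing the bounds by $\rho$ and letting $R\to1$, we find, over the systems satisfying Eq. (3),

$$\inf\frac{M}{M_H}=1-\big[1+O(L^{-1/2})\big]\frac{\pi^2c}{6\tau^2}.$$

For $1\ll L\ll c$, the relative deficit is asymptotic to $\pi^2/(12L)$.

### B. A lower bound for every heat capacity formula

One might try to correct the law using derivatives of the heat capacity or its values at other temperatures. The next statement limits all such corrections.

**Corollary 2.** *Let $d\ge2$ and $c=d/2$, with $\varepsilon$ and $R$ as in Theorem 1. Consider any rule that estimates $Ac(\beta,\beta')$ from $d$, the temperatures, and a curve $\widetilde C$ satisfying $|C_V-\widetilde C|\le\varepsilon\widetilde C$ everywhere. On the input $\widetilde C\equiv d/2$, its worst-case error is at least $[\frac12-O(L^{-1/2})]\Delta$. The estimate $A+\Delta/2$ attains this bound to leading order.*

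*Proof.* The harmonic and rounded oscillators are both consistent with the input. Their acceptance probabilities differ by $[1+O(L^{-1/2})]\Delta$, so the rule misses one of them by at least half that amount. The last assertion follows from Theorem 1(a). ∎

A logarithmic loss persists for analytic densities of states with strictly concave entropy. For $c\ge2$, take

$$\Omega(u)=u^{c-1}[1+a\cos(\nu\ln u)],\qquad\nu=\sqrt c\,t_2,\qquad a=\frac1{10t_2^2}.$$

Then $u^2(\ln\Omega)''\le-(c-1)+2a\nu^2/(1-a)<0$. The function $H$ has only the frequencies $0$ and $\pm t_2$, and Eq. (25) still holds. Proposition 1, applied to the cosine $n/a$, gives

$$\mathcal E(n)=-\frac{a^2}{2t_2^2}\int\kappa\,dy+O(\eta a^2t_2^{-3}).$$

The linear term is again $O(\eta L\sqrt\varepsilon)$. Thus $Ac-A\asymp\eta t_0^{-6}$, which has order $\eta L^{-3}$ when $c\gg L$.

### C. On the number of replicas

To maintain acceptance $p$ between $\beta_{min}$ and $\beta_{max}$, the harmonic oscillator needs asymptotically

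$$N_*=\frac{\sqrt{d/2}\,\ln(\beta_{max}/\beta_{min})}{2x_p}$$

temperatures. Section III.C of Ref. 3 proposes $N_*$ as a lower bound for condensed phases, on the grounds that their heat capacity usually exceeds $d/2$.

The order $\sqrt d$ does follow from $C_V\ge d/2$. Under that assumption $b^{d/2}Q(b)$ is log-convex. Bounding the minimum in the definition of $Ac$ by a geometric mean gives

$$Ac\le\frac{Q(\bar\beta)^2}{Q(\beta)Q(\beta')}\le(1-\rho^2)^{d/2}.$$

The harmonic constant, however, does not follow.

**Corollary 3.** *For every $p\in(0,1)$ there is a $\delta>0$ with the following property. For fixed $0<\beta_{min}<\beta_{max}$ and all large $d$, some potential on $\mathbb R^d$ has $C_V>d/2$ at every temperature and admits a geometric schedule of at most $(1-\delta)N_*$ temperatures, with all acceptance probabilities at least $p$.*

*Proof.* Fix a small $\varepsilon$, depending only on $p$, and use Theorem 1(b) with $c=(1+2\varepsilon)d/2$. Then $C_V\ge(1-\varepsilon)c>d/2$.

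Choose geometric schedules with $\eta\to2x_p(1+\sqrt\varepsilon)$ as $d\to\infty$. Their predicted acceptance tends to

$$1-\operatorname{erf}\big[x_p(1+\sqrt\varepsilon)\big]\ge p-2x_p\sqrt\varepsilon.$$

By Eqs. (5) and (7), the true acceptance is larger by at least a constant times $\eta/L^2$. It therefore exceeds $p$ if $\varepsilon$ is small enough. The number of temperatures, divided by $N_*$, tends to $\sqrt{1+2\varepsilon}/(1+\sqrt\varepsilon)<1$. ∎

## IV. A numerical example

We illustrate the effect with the dimension $d=39$ and the ratio $R=10^{1/31}$ used for the Lennard-Jones cluster in Ref. 3. For the harmonic oscillator, $c=19.5$ and Eq. (4) gives $A\approx0.818$.

Round its energy to powers of $q=4/3$, and put $\nu=2\pi/\ln q\approx21.84$. Then $|\Gamma(c+i\nu)|/\Gamma(c)\approx2.3\times10^{-5}$. By Eq. (26), the heat capacity stays within about $0.12\%$ of $19.5$. A change of this size in $c$ moves the prediction by about $10^{-4}$.

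To evaluate the true rejection probability, group pairs of levels by their ratio and apply Poisson summation within each group. The constant terms sum to

$$\ln q\sum_{j\ge1}\big[w_c(j\ln q-\ln R)-w_c(j\ln q+\ln R)\big]\approx0.1697.$$

By the gamma mixture in Appendix A, the oscillating terms have relative size at most

$$2\sum_{j\ge1}\frac{|\Gamma(2c+1+ij\nu)|}{\Gamma(2c+1)}\approx0.0063.$$

Thus $Ac$ lies between about $0.829$ and $0.832$ at all temperatures. The error is roughly a hundred times what the variation in heat capacity suggests. It also exceeds the largest discrepancy reported for the cluster, which was below $0.008$.

## V. Summary and conclusions

For nearly constant heat capacities and bounded $\sqrt c\ln R$, we have determined the worst-case error of the empirical incomplete beta function law to leading order. The law overestimates acceptance by at most $\sqrt\varepsilon$ times a logarithmic factor. It can underestimate acceptance by $\Delta$, which decays only logarithmically in $\varepsilon$. Geometric spectra attain this error, and no formula using the same flat heat capacity data can remove asymptotically more than half of it.

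Our examples are not sums of pair interactions, so better bounds may hold for particular classes of materials. We have not determined the best power of $\varepsilon$ in Eq. (20), nor the best constant to replace the harmonic one in Section III.C.

## Appendix A: Gamma function estimates

Throughout this appendix, $c\ge1/2$.

*The density $g$.* We have $g=g(0)e^{-I}$, where

$$I(y)=c\big(e^{y/\sqrt c}-1-y/\sqrt c\big).$$

Stirling's formula gives $g(0)\asymp1$. The function $I$ is convex, vanishes at zero, and satisfies $1/4\le I(\pm1)\lesssim1$. Hence $I\ge|y|/4$ for $|y|\ge1$. Moreover,

$$I'=y+I/\sqrt c,\qquad I''=1+I'/\sqrt c,\qquad I'''=I''/\sqrt c,$$

so these derivatives are $O(1+I)$. This proves Eq. (6).

*The transform $\phi$.* Direct integration gives $\phi(t)=c^{-i\sqrt c\,t}\,\Gamma(c+i\sqrt c\,t)/\Gamma(c)$. The product formula for $\Gamma$ gives

$$D(t)=\frac12\sum_{j\ge0}\ln\Big(1+\frac{ct^2}{(c+j)^2}\Big). \tag{A1}$$

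Also, $D''(t)=c\operatorname{Re}\psi'(c+i\sqrt c\,t)$. The function $\operatorname{Re}\psi'$ is bounded and harmonic on $\operatorname{Re}z\ge1/2$. At $z=\frac12+iy$ it equals $\frac{\pi^2}2\operatorname{sech}^2\pi y$, so it is nonnegative throughout the half-plane. Thus

$$0\le D''\le c\psi'(c)\le3.$$

Using $\ln(1+x)\ge x/2$ on $[0,2]$ in Eq. (A1), we get $D(1)\ge c\psi'(c)/4\ge1/4$. Therefore $t/4\le D(t)\le3t^2/2$ for $t\ge1$, which proves Eq. (7).

The function $\Psi=-\ln\phi$ is analytic for $|\operatorname{Im}\zeta|\le1/4$. There $|\Psi''|\le c\psi'(c/2)\le10$, and Eq. (6) gives $\Psi'(0)=O(1)$. For real $|t|\le4L$ and $\zeta$ in this strip,

$$|\Psi(t+\zeta)-\Psi(t)|\le O(L|\zeta|)+5|\zeta|^2. \tag{A2}$$

*The transform of $\lambda$.* Substitute $u=S\theta$ and $u'=S(1-\theta)$, and put $x=\rho|2\theta-1|$. For fixed $\theta$, the positive measure $k\,dy\,dy'$ has density in $S$ proportional to

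$$S^{2c-1}e^{-S}\sinh(xS)=\frac12\int_{1-x}^{1+x}S^{2c}e^{-bS}\,db.$$

Its marginal in $u$ is therefore a positive mixture of gamma distributions of shape $2c+1$, with total mass $1-A$. Consequently,

$$|\hat\lambda(t)|\le(1-A)\frac{|\Gamma(2c+1+i\sqrt c\,t)|}{\Gamma(2c+1)}.$$

The negative logarithm of this gamma ratio is

$$\frac12\sum_{j\ge1}\ln\Big(1+\frac{ct^2}{(2c+j)^2}\Big)\ge\sum_{j\ge1}\ln\Big(1+\frac{ct^2}{4(c+j)^2}\Big)\ge\frac{D(t)}2-\frac14\ln\Big(1+\frac{t^2}c\Big).$$

Here we paired consecutive terms and used $\ln(1+z/4)\ge\frac14\ln(1+z)$. This proves the first part of Eq. (11).

*The integral of $\kappa$.* Since $\kappa=2\rho\,u\,g_1g_2/\sqrt c$,

$$\int\kappa\,dy=\frac{2\rho(1-\rho^2)^c}{c\,\Gamma(c)^2}\int_0^\infty u^{2c}e^{-2u}\,du=\frac{2\rho(1-\rho^2)^c}{4^cB(c,c)}=2\rho\,w_c(\ln R).$$

## Appendix B: The extremal minorant of $|x|$

The following function is classical [15,16]. We verify the properties in Eq. (21). Define an even function $K$ by $K(0)=0$ and

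$$K(x)=\frac{x\sin^2\pi x}{\pi^2}\Big[\psi'(x)-\frac1{2x^2}-\frac1x\Big]\qquad(x>0).$$

The quantity $\psi'(x)-1/(2x^2)$ is the trapezoidal sum for $\int_x^\infty s^{-2}ds=1/x$. Convexity gives $K\ge0$. The asymptotic series for $\psi'$ and its derivatives show that $K$, $K'$, and $K''$ are $O(x^{-2})$ at infinity.

The identity $\sum_{j\in\mathbb Z}(x+j)^{-2}=\pi^2/\sin^2\pi x$ gives $K(x)=|x|/2-E(x)$, where

$$E(z)=\frac{\sin^2\pi z}{\pi^2}\bigg\{1+\frac z2\sum_{j\ge1}\Big[\frac1{(z-j)^2}-\frac1{(z+j)^2}\Big]\bigg\}.$$

This function is even and entire, of exponential type at most $2\pi$. Thus $K''=\delta-J$, where $J=E''$ is integrable on the real line and has the same type bound. By the Paley–Wiener theorem, $\hat J(t)=0$ for $|t|\ge2\pi$. In that range, $\hat K(t)=-1/t^2$.

Finally, $K$ vanishes at the integers. Poisson summation gives

$$0=\sum_{j\in\mathbb Z}K(j)=\int K\,dx-2\sum_{j\ge1}\frac1{(2\pi j)^2},$$

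so $\int K=1/12$. ∎

## References

1. K. Hukushima and K. Nemoto, J. Phys. Soc. Jpn. **65**, 1604 (1996).
2. D. A. Kofke, J. Chem. Phys. **117**, 6911 (2002).
3. C. Predescu, M. Predescu, and C. V. Ciobanu, J. Chem. Phys. **120**, 4119 (2004); arXiv:physics/0310101.
4. C. Predescu, M. Predescu, and C. V. Ciobanu, J. Phys. Chem. B **109**, 4189 (2005).
5. A. Kone and D. A. Kofke, J. Chem. Phys. **122**, 206101 (2005).
6. K. Nagata and S. Watanabe, Neural Networks **21**, 980 (2008).
7. Y. F. Atchadé, G. O. Roberts, and J. S. Rosenthal, Stat. Comput. **21**, 555 (2011).
8. S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet, J. R. Stat. Soc. B **84**, 321 (2022).
9. S. Syed, A. Bouchard-Côté, K. Chern, and A. Doucet, arXiv:2408.12057.
10. P. Rudzis, arXiv:2612.04551.
11. J. Korevaar, *Tauberian Theory: A Century of Developments* (Springer, 2004).
12. B. Mukhametzhanov and A. Zhiboedov, arXiv:1808.03212.
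13. S. W. Graham and J. D. Vaaler, Trans. Amer. Math. Soc. **265**, 283 (1981).
14. G. Debruyne and J. Vindas, arXiv:1705.00667.
15. J. D. Vaaler, Bull. Amer. Math. Soc. **12**, 183 (1985).
16. E. Carneiro, F. Littmann, and J. D. Vaaler, arXiv:1008.4969.
17. L. Hörmander, Math. Scand. **2**, 33 (1954).
18. C. Tsallis, L. R. da Silva, R. S. Mendes, R. O. Vallejos, and A. M. Mariz, Phys. Rev. E **56**, R4922 (1997).
19. E. Akkermans, G. V. Dunne, and A. Teplyaev, arXiv:0903.3681.
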